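# On k-edge connected spanning subgraphs of almost all regular graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix an integer $d\ge 3$. We show that, for $7\le k\le d$, the minimum weight $k$-edge connected spanning subgraph problem can be solved exactly in polynomial time on almost every $d$-regular graph, for all weight functions at once. The same holds for $k$-node connectivity, and with upper bounds on the degrees. The reason is that degree constraints can replace the cut constraints once a bounded number of edges of an optimal solution are fixed. For $3\le k\le d$, nonnegative weights and no degree bounds, we obtain an approximation scheme for the edge version on almost every $d$-regular graph. For $k=2$ we show, using Mahjoub's reduction operations, that no such scheme exists unless NP $\subseteq$ BPP.

*Keywords:* $k$-edge connected graphs; Polytopes; Degree constrained subgraphs; Random regular graphs

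## 1. Introduction and notation

All graphs are finite and simple, except that contraction may create parallel edges. For a graph $G=(V,E)$ and $S\subseteq V$, the *cut* $\delta(S)$ consists of the edges between $S$ and $V\setminus S$. Given edge weights $w$, the *$k$-edge connected spanning subgraph problem* ($k$ECSP) asks for a set $F\subseteq E$ of minimum weight such that $(V,F)$ is $k$-edge connected. Its solutions are the integer points of the system

$$0\le x(e)\le 1\qquad\text{for all } e\in E, \tag{1.1}$$

$$x(\delta(S))\ge k\qquad\text{for all } \emptyset\ne S\subsetneq V. \tag{1.2}$$

The problem has a 2-approximation algorithm [10] and is APX-hard for every $k\ge2$ [6, 14].

Much work has gone into finding graphs on which the problem can be solved exactly. Complete linear descriptions are known for series-parallel graphs [4] and, when $k=2$, for Halin graphs [2]. Mahjoub [12] called a graph *perfectly 2-edge connected* if (1.1)–(1.2) defines an integral polytope for $k=2$. These graphs were characterized by Fonlupt and Mahjoub [7], and the analogous question for larger $k$ was studied in [5].

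Our starting point is a class $\Gamma$ of perfectly 2-edge connected graphs found in [12], which contains $K_{3,m}$ for $m\ge3$. It is observed there that, in a graph of $\Gamma$, every spanning subgraph of minimum degree at least two is 2-edge connected. The problem thus becomes a matching problem. Like series-parallel and Halin graphs, the graphs of $\Gamma$ have bounded treewidth. We show that, for $k\ge 7$, a local form of their property holds in almost all regular graphs of fixed degree, although these graphs have linear treewidth.

Fix $d\ge3$. A property holds for *almost every* $d$-regular graph if the proportion of $d$-regular graphs on $n$ labelled nodes that have it tends to 1 as $n\to\infty$ with $dn$ even. Only the graph is random; the weights may be chosen by an adversary who knows it. We prove the following for almost every $d$-regular graph.

- For $7\le k\le d$, the $k$ECSP is solvable exactly in polynomial time. So are its node connectivity version and both versions with upper degree bounds. This includes the minimum weight $k$-connected $k$-regular spanning subgraph problem, which for $k=2$ is the traveling salesman problem.
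- For $3\le k\le d$, the $k$ECSP with nonnegative weights has a polynomial-time approximation scheme.
- For $k=2$, the problem is as hard to approximate as on arbitrary graphs, under randomized reductions.

The exponents in the running times depend on $d$. Exact solvability for $3\le k\le6$ is left open.

The closest earlier algorithms are those of Narayanaswamy and Rahul [13] and of Ganian et al. [9] for connected $f$-factors. The latter is polynomial when $f(v)=\Omega(n)$ for every node $v$. We borrow two ideas from that work: fix a few edges and solve a factor problem, and use the fact that a minimal alternating circuit removes at most two edges at each node. Their analysis needs degrees large enough to survive a succession of such exchanges. Here the degrees are constant, and we instead bound the number of essentially different cuts that one exchange can destroy. For this we adapt the edge-vertex entropy inequality for random regular graphs (see Backhausz and Szegedy [1]).

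Section 2 collects the properties of random regular graphs that we need. Section 3 studies subgraphs of minimum degree at least $k$. Section 4 contains the main theorem and the algorithms, and Section 5 treats $k=2$.

We close this section with some notation. Put $n=|V|$ and $\delta_F(S)=\delta(S)\cap F$. Let $\deg_F(v)$ be the degree of $v$ in $(V,F)$, and let $e(S)$ be the number of edges of $G$ inside $S$. Given $b:V\to\mathbb Z$, a *$k$-cover* is a set $F\subseteq E$ with
$$k\le \deg_F(v)\le b(v)\qquad\text{for all }v\in V .$$
The choice $b\equiv d$ imposes no upper bound. We treat the *edge case* and the *node case* together, and call a $k$-cover *feasible* if it is $k$-edge connected or $k$-node connected, respectively. Shannon entropy, with natural logarithms, is denoted by $H$, and $h$ is the binary entropy function. Throughout, $n$ is large in terms of $d$.

## 2. Some properties of almost all regular graphs

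We use the pairing model [18]. Each node receives $d$ points, and a perfect matching of the $dn$ points is chosen uniformly. The resulting multigraph is simple with probability bounded away from zero, and conditioned on this event it is uniform. So it suffices to show that our properties fail with probability $o(1)$ in this model. The first lemma is standard. Put $g=\frac1{10}\log_d n$.

**Lemma 2.1.** *There is $\varepsilon=\varepsilon(d)\in(0,\frac12)$ such that, in almost every $d$-regular graph,*

(a) *$e(S)\le1.1|S|$ whenever $|S|\le\varepsilon n$;*

(b) *there are at most $n^{1/5}$ cycles of length at most $g$.*

**Proof.** Any $t$ prescribed pairs are all present with probability at most $(dn-2t)^{-t}$. Let $s\le\varepsilon n$ and $t=\lfloor1.1s\rfloor+1$. For small $\varepsilon$, the expected number of $s$-sets spanning at least $t$ edges is at most
$$(\mathrm en/s)^s(\mathrm eds/n)^{t}\le\bigl(C(s/n)^{0.1}\bigr)^s,$$
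where $C=C(d)$. The sum over $1\le s\le\varepsilon n$ is $o(1)$ if $\varepsilon$ is small enough, which proves (a). The expected number of cycles of length $j\le g$ is at most $(nd(d-1))^j(dn-2j)^{-j}\le d^j$. Markov's inequality gives (b). $\square$

We keep this $\varepsilon$ from now on. Let $\nu$ be the maximum number of edge-disjoint cycles in $G$. By (b),
$$\nu\le n^{1/5}+dn/(2g)=o(n). \tag{2.1}$$

Let $(V,F)$ have minimum degree at least 7. Let $(u,v)$ be a uniformly chosen edge of $F$ with a uniformly chosen orientation. For a labelling $L$ of the nodes, define
$$D_F(L)=\tfrac{12}{7}\,H\bigl(L(v)\bigr)-H\bigl(L(u),L(v)\bigr).$$
The next lemma is a version of the entropy inequality of [1] that holds for all such subgraphs at once. It is essential that its bound does not depend on the number of labels.

**Lemma 2.2.** *Fix an integer $Q$. In almost every $d$-regular graph, $D_F(L)\le d$ for every spanning subgraph $(V,F)$ of minimum degree at least 7 and every $L:V\to\{1,\dots,Q\}$.*

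**Proof.** Fix a set $P$ of $2m$ points, with $r_y\ge7$ of them at each node $y$. Thus $m\ge 7n/2$. Fix a symmetric probability distribution $(p_{ij})$ on pairs of labels whose entries are multiples of $1/(2m)$. Let $(p_i)$ be its marginal, and let $H_2$ and $H_1$ be the entropies of $(p_{ij})$ and $(p_i)$.

Consider the labellings $L$ under which $2mp_i$ points of $P$ receive label $i$, for each $i$. Each satisfies
$$\prod_y p_{L(y)}\ge\prod_y p_{L(y)}^{\,r_y/7}=\exp(-2mH_1/7).$$
The left side sums to 1 over all labellings. Hence there are at most $\exp(2mH_1/7)$ such labellings.

Fix one of them, and condition on $P$ being matched within itself. The matching on $P$ can be generated by ordering $P$ at random and pairing consecutive points. The resulting sequence of labels $(i_1,j_1,\dots,i_m,j_m)$ is uniform over a set of at least $(2m+1)^{-Q}\exp(2mH_1)$ sequences [3, Theorem 11.1.3]. If the oriented pairs have distribution $(p_{ij})$, then symmetry gives $\prod_t p_{i_tj_t}=\exp(-mH_2)$. So at most $\exp(mH_2)$ sequences have this distribution.

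Therefore the probability that some labelling and some subgraph with point set $P$ realize $(p_{ij})$ is at most
$$(2m+1)^Q\exp\bigl(-m(\tfrac{12}7H_1-H_2)\bigr).$$
Summing over all $P$ and all $(p_{ij})$ with $\frac{12}7H_1-H_2>d$ gives at most
$$2^{dn}(dn+1)^{Q^2+Q}\exp(-7dn/2)=o(1).\qquad\square$$

## 3. On the structure of k-covers

In this section and the next, $G$ is $d$-regular and satisfies (a) and (b) of Lemma 2.1.

### 3.1. Weak cuts and exchanges

If $F$ is a $k$-cover and $|S|\le\varepsilon n$, then
$$|\delta_F(S)|\ge k|S|-2e(S)\ge(k-2.2)|S|. \tag{3.1}$$

In the edge case, call an edge set *weak* if it has fewer than $k$ edges. In the node case, call it *weak* if some set of fewer than $k$ nodes meets all its edges. Subsets of weak sets are weak. Since $k\le d$, a weak set has at most $q=d^2$ edges.

**Lemma 3.1.** *Let $F$ be a $k$-cover.*

(i) *If $k\ge3$, $\emptyset\ne S\subsetneq V$ and $|\delta_F(S)|<k$, then $S$ and $V\setminus S$ both have more than $\varepsilon n$ nodes.*

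(ii) *If $k\ge7$ and $F$ is not feasible, then $\delta_F(S)$ is weak for some $S$ with $|S|,|V\setminus S|\ge\varepsilon n-k$.*

(iii) *If $F$ is feasible and $|S|,|V\setminus S|\ge k$, then $\delta_F(S)$ is not weak.*

**Proof.** (i) Suppose that $s=|S|\le\varepsilon n$. If $s\le3$, then $|\delta_F(S)|\ge ks-s(s-1)\ge k$. If $s\ge4$, then (3.1) gives $|\delta_F(S)|\ge4(k-2.2)\ge k$. The same applies to $V\setminus S$.

(ii) The edge case follows from (i). In the node case there is a partition $V=S\cup Z\cup S'$ such that $|Z|<k$, both $S$ and $S'$ are nonempty, and no edge of $F$ joins $S$ to $S'$. Then $\delta_F(S)$ is weak. If $|S\cup Z|\le\varepsilon n$, counting the edges of $F$ that meet $S$ gives
$$(k-1.1)|S|\le e(S\cup Z)\le1.1(|S|+k-1).$$
Hence $|S|=1$, which is impossible because every node has at least $k$ neighbours in $(V,F)$. So $|S|\ge\varepsilon n-k$, and likewise for $S'$.

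(iii) The edge case is immediate. In the node case, a set $Z$ of fewer than $k$ nodes meeting all edges of $\delta_F(S)$ would separate the nonempty sets $S\setminus Z$ and $V\setminus(S\cup Z)$. $\square$

For closed trails, the structure used in the next proof is known from the study of toric ideals of graphs [15].

**Lemma 3.2.** *Let $F$ be a $k$-cover and $Y\subseteq F$. If some $k$-cover containing $Y$ has smaller weight than $F$, then there is such a $k$-cover $F'$ for which $(V,F\setminus F')$ has maximum degree at most two and at most $\nu$ nodes of degree two.*

**Proof.** Among the lighter $k$-covers containing $Y$, choose $F'$ with $|F\triangle F'|$ minimum. Colour $F\setminus F'$ red and $F'\setminus F$ blue.

Call $T\subseteq F\triangle F'$ *admissible* if $\deg_{F\triangle T}(y)$ lies between $\deg_F(y)$ and $\deg_{F'}(y)$ for every node $y$. The complement $T'$ of $T$ in $F\triangle F'$ is then admissible too. Both $F\triangle T$ and $F\triangle T'$ are $k$-covers containing $Y$, and at least one is lighter than $F$. By minimality, no nonempty proper subset of $F\triangle F'$ is admissible.

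At each node, pair as many red edges with blue edges as possible. This splits $F\triangle F'$ into alternating trails. The unpaired edges at a node all have the same colour, so each trail is admissible. Hence there is only one trail, say $v_0e_1v_1\dots e_mv_m$.

Take its *positions* to be $0,\dots,m$, omitting $m$ if $m$ is even and $v_m=v_0$. In that case position 0 accounts for both $e_1$ and $e_m$. Each position accounts for at most one red edge at its node.

If positions $i<j$ carry the same node, then $j-i$ is odd. Otherwise $\{e_{i+1},\dots,e_j\}$ would be a nonempty proper subset that changes no degree. Thus each node occupies at most two positions and has red degree at most two.

Associate the interval $[i,j]$ with each node that occupies two positions $i<j$. Suppose two such intervals satisfy $i<i'<j<j'$. Then $e_{i+1}$ and $e_{j+1}$ have opposite colours, and so do $e_{i'}$ and $e_{j'}$. The set
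$$\{e_{i+1},\dots,e_{i'}\}\cup\{e_{j+1},\dots,e_{j'}\}$$
therefore changes no degree. It misses $e_j$, a contradiction.

So the intervals are nested or disjoint. From each interval $[i,j]$ remove the edges of the intervals nested in it. What remains is a closed trail containing $e_{i+1}$. These closed trails are edge-disjoint and each contains a cycle, so there are at most $\nu$ of them. $\square$

### 3.2. Thin sets

Let $(V,F)$ have minimum degree at least 7. Call $S\subseteq V$ *$\gamma$-thin* if $\delta_F(S)$ becomes a matching after deleting at most $\gamma n$ edges. Our aim is to bound the number of essentially different thin sets.

With $(u,v)$ as in Section 2, put $\pi(X)=\Pr(v\in X)$. Note that $\pi(X)\ge7|X|/(dn)$. The *density* of $X$ in a nonempty set $A$ is $\pi(X\cap A)/\pi(A)$. For $0<\mu<1$ define
$$\psi(\mu)=\frac{1-\mu}{\mu}\ln\frac1{1-\mu}=1-\sum_{j\ge1}\frac{\mu^j}{j(j+1)},$$
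$$\varphi(\mu)=\frac37\ln\frac1\mu+\frac8{21}\psi(\mu)-h\Bigl(\frac27\Bigr)-\frac27\ln3 .$$
The function $\varphi$ is continuous and decreasing, and
$$\varphi\Bigl(\frac14\Bigr)=\frac17\ln\frac{2^{24}\,5^5}{3^{10}\,7^7}=0.0107\ldots$$
Fix $\eta\in(0,\frac14)$ with $\varphi(\frac14+\eta)\ge\frac1{100}$. Say that $X$ is *scattered* for a labelling $L$ if its density in each class of $L$ is at most $\frac14+\eta$.

**Lemma 3.3.** *For every $Q$ there is $N=N(Q)$ with the following property. If $L$ has at most $Q$ classes and $S_1,\dots,S_N\subseteq V$, then both $S_i\setminus S_j$ and $S_j\setminus S_i$ are scattered for some $i\ne j$.*

**Proof.** Pass to a subfamily of at least $N/(1+1/\eta)^Q$ sets whose densities in each class differ by at most $\eta$. It suffices to find two of them whose symmetric difference has density at most $\frac12+\eta$ in every class.

Suppose there is no such pair. Colour each pair by a class in which this density exceeds $\frac12+\eta$. Let $t>1+1/(2\eta)$ be an integer. If $N$ is large enough, Ramsey's theorem gives $t$ sets whose pairs all have the same colour. A node lies in at most $t^2/4$ of their symmetric differences. Hence $\binom t2(\frac12+\eta)\le t^2/4$, contrary to the choice of $t$. $\square$

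**Lemma 3.4.** *Let $0<\gamma<1$, let $S$ and $S'$ be $\gamma$-thin, and suppose that $X=S\setminus S'$ is scattered for $L$. Let $\xi$ be the indicator function of $X$ and put $L'=(L,\xi)$. Then*
$$D_F(L')\ge D_F(L)+\frac{\pi(X)}{100}-\gamma\ln\frac8\gamma .$$

**Proof.** All sums below run over the classes $A$ of $L$ that meet $X$. Let $\mu_A$ be the density of $X$ in $A$, and let $x_A=\pi(X\cap A)$. Put
$$\Delta=H(\xi(v)\mid L(v))=\sum_A x_A\Bigl(\ln\frac1{\mu_A}+\psi(\mu_A)\Bigr).$$
By the chain rule and the symmetry between $u$ and $v$,
$$H(\xi(u),\xi(v)\mid L(u),L(v))\le\Delta+H(\xi(v)\mid\xi(u),L(v)).$$
Consequently
$$D_F(L')-D_F(L)\ge\tfrac57\Delta-H(\xi(v)\mid\xi(u),L(v)). \tag{3.2}$$

Apart from at most $2\gamma n$ exceptional edges, $\delta_F(X)$ lies in the union of two matchings. Let $c_A=\Pr(u\notin X,\ v\in X\cap A)$, and let $z_A$ be the part of this probability due to exceptional edges. All degrees are at least 7, so
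$$c_A\le\tfrac27x_A+z_A,\qquad z_A\le\mu_A\pi(A),\qquad z:=\sum_A z_A\le\gamma .$$
By symmetry, $c:=\sum_A c_A$ equals $\Pr(u\in X,\ v\notin X)$.

By Gibbs' inequality, the conditional entropy in (3.2) is at most the expected value of $-\ln p$, where $p$ is the probability assigned to the true value of $\xi(v)$ by any prediction based on $\xi(u)$ and $L(v)$. We predict $\xi(v)=1$ with probability $5/7$ if $u\in X$. If $u\notin X$, we use one third of the density of $X$ in the class of $v$. There are three contributions to the expectation.

The event $u\in X$ contributes
$$(\pi(X)-c)\ln\tfrac75+c\ln\tfrac72\le\pi(X)\,h(\tfrac27)+z\ln\tfrac52 .$$

The event $u\notin X$, $v\in X$ contributes
$$\sum_Ac_A\ln\frac3{\mu_A}\le\frac27\sum_Ax_A\ln\frac3{\mu_A}+\sum_Az_A\ln\frac{3\pi(A)}{z_A}.$$
Terms with $z_A=0$ are read as zero. By Jensen's inequality, the last sum is at most $z\ln(3/z)$.

Since $1-\mu/3\ge(1-\mu)^{1/3}$, the event $u,v\notin X$ contributes at most
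$$\sum_A\pi(A)(1-\mu_A)\ln\frac1{1-\mu_A/3}\le\frac13\sum_Ax_A\psi(\mu_A).$$

Substituting these bounds in (3.2) gives
$$D_F(L')-D_F(L)\ge\sum_Ax_A\varphi(\mu_A)-z\ln\frac8z .$$
The lemma follows because $\varphi(\mu_A)\ge\frac1{100}$ and $z\ln(8/z)$ is increasing on $[0,1]$. $\square$

**Theorem 3.5.** *There are $N$ and $\gamma>0$, depending only on $d$, such that almost every $d$-regular graph has the following property. No spanning subgraph of minimum degree at least 7 has $N$ $\gamma$-thin sets whose pairwise symmetric differences all have more than $\varepsilon n$ nodes.*

**Proof.** Put $\sigma=\varepsilon/d$, and choose $\gamma\in(0,1)$ with $\gamma\ln(8/\gamma)\le\sigma/200$. Let $J>200d/\sigma$ be an integer, let $Q=2^J$, and let $N=N(Q)$. Assume that $G$ satisfies Lemma 2.2 for this $Q$, and that some subgraph $(V,F)$ has $N$ sets as in the statement.

Let $L$ have at most $Q$ classes. By Lemma 3.3, two of the sets have both their differences scattered for $L$. One difference $X$ has at least $\varepsilon n/2$ nodes, so $\pi(X)\ge\sigma$. By Lemma 3.4, refining $L$ by $X$ increases $D_F$ by at least $\sigma/200$, and it at most doubles the number of classes.

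Start with the constant labelling, for which $D_F=0$, and refine $J$ times. The result has at most $Q$ classes and satisfies $D_F>d$. This contradicts Lemma 2.2. $\square$

## 4. k-covers and k-connected spanning subgraphs

We can now prove the main result.

**Theorem 4.1.** *For every $d\ge7$ there is $M=M(d)$ such that almost every $d$-regular graph has the following property, in both the edge case and the node case. Let $7\le k\le d$, let $b$ be arbitrary, and let $F$ be a feasible $k$-cover. Then there is a set $Y\subseteq F$ with $|Y|\le M$ such that, for every weight function, the following are equivalent:*

(i) *$F$ has minimum weight among the feasible $k$-covers containing $Y$;*

(ii) *$F$ has minimum weight among all $k$-covers containing $Y$.*

**Proof.** Let $G$ satisfy Lemma 2.1 and Theorem 3.5. Call $S\subseteq V$ *vulnerable* if, after deleting at most $q$ edges, $\delta_F(S)$ has maximum degree at most two and at most $\nu$ nodes of degree two. By (2.1) we have $q+\nu\le\gamma n$, so every vulnerable set is $\gamma$-thin.

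Let $\mathcal S$ be a maximal family of vulnerable sets whose pairwise symmetric differences have more than $\varepsilon n$ nodes. By Theorem 3.5, $|\mathcal S|<N$.

**Claim 1.** *For every vulnerable $S'$ there is $S\in\mathcal S$ with $|S\triangle S'|\le3q$.*

*Proof.* By maximality, there is $S\in\mathcal S$ such that $X=S\triangle S'$ has at most $\varepsilon n$ nodes. Since $\delta_F(X)\subseteq\delta_F(S)\cup\delta_F(S')$, inequality (3.1) gives
$$4.8|X|\le|\delta_F(X)|\le4|X|+2q .$$
This proves the claim.

Put $r=3qd+q+1$. For each $S\in\mathcal S$, choose a set $K_S\subseteq\delta_F(S)$ of $\min\{r,|\delta_F(S)|\}$ edges. Let $Y$ consist of the edges of $F$ that have an end within distance $3q$ of an end of an edge of some $K_S$. Then
$$|Y|\le M:=2Nr\,d^{\,3q+2}.$$

**Claim 2.** *If $S'$ is vulnerable and $|S'|,|V\setminus S'|\ge\varepsilon n-k$, then $\delta_Y(S')$ is not weak.*

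*Proof.* Take $S$ as in Claim 1 and let $X=S\triangle S'$.

*Case 1: $|K_S|=r$.* At most $3qd$ edges of $K_S$ meet $X$. The others lie in $\delta_Y(S')$, and there are more than $q$ of them.

*Case 2: $K_S=\delta_F(S)$.* Consider the components of the subgraph of $(V,F)$ induced by $X$. Let $X_1$ be the union of those that contain an end of an edge of $K_S$, and put $S''=S\triangle X_1$. Then
$$\delta_F(S'')\subseteq K_S\cup\delta_F(X_1)\subseteq Y .$$
No edge of $K_S\cup\delta_F(X_1)$ meets $X\setminus X_1=S'\triangle S''$. Hence $\delta_F(S'')\subseteq\delta_Y(S')$. Both $S''$ and its complement have at least $\varepsilon n-k-3q\ge k$ nodes. By Lemma 3.1(iii), $\delta_F(S'')$ is not weak, and the claim follows.

Clearly (ii) implies (i). Suppose that (ii) fails, and let $F'$ be the lighter $k$-cover given by Lemma 3.2. If $F'$ is not feasible, Lemma 3.1(ii) gives a set $S'$ with $|S'|,|V\setminus S'|\ge\varepsilon n-k$ for which $\delta_{F'}(S')$ is weak. Since
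$$\delta_F(S')\subseteq(F\setminus F')\cup\delta_{F'}(S'),$$
the set $S'$ is vulnerable. But $\delta_Y(S')\subseteq\delta_{F'}(S')$ is weak, contradicting Claim 2. So $F'$ is feasible, and (i) fails. $\square$

In polyhedral terms, consider the convex hull of the feasible $k$-covers and the convex hull of all $k$-covers. Their faces defined by $x(e)=1$ for $e\in Y$ coincide in a neighbourhood of the incidence vector of $F$. For the class $\Gamma$ the two polytopes are equal. Equality cannot hold here in general, since for $d\ge2k+1$ every $d$-regular graph has a disconnected spanning subgraph of minimum degree at least $k$ [17].

**Corollary 4.2.** *Fix $7\le k\le d$. There is a deterministic polynomial-time algorithm with the following property on almost every $d$-regular graph. For all rational weights and all degree bounds $b$, it finds a minimum weight $k$-edge connected spanning subgraph with degrees at most $b$, or correctly reports that none exists. The same holds for $k$-node connectivity.*

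**Proof.** Scale the weights to integers, and replace the weight $w_i$ of the $i$th edge by $2^{|E|}w_i+2^{i-1}$. Distinct edge sets now have distinct weights, and an optimum for the new weights is optimal for the old ones.

For every $Y\subseteq E$ with $|Y|\le M$, compute the lightest $k$-cover containing $Y$, if there is one. This is a weighted degree constrained subgraph problem, which is solvable in polynomial time [16, Chapter 35]. Return the lightest feasible $k$-cover found, or report that there is none. If a feasible $k$-cover exists, Theorem 4.1 shows that the optimal one is among those computed. $\square$

For smaller $k$, Lemma 2.1(a) alone gives an approximate result. In the rest of this section we consider the edge case with $b\equiv d$.

**Lemma 4.3.** *There is $B=B(d)$ with the following property. Let $k\ge3$, let $(V,E')$ be a $k$-edge connected subgraph of $G$, and let $F\subseteq E'$ be a $k$-cover. Then one can make $F$ $k$-edge connected, in polynomial time, by adding at most $B$ edges of $E'$.*

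**Proof.** Call two nodes equivalent if no cut with fewer than $k$ edges of $F$ separates them. Let $t$ be the number of classes. The edges of value less than $k$ in a rooted Gomory–Hu tree of $(V,F)$ [16, Section 15.4] give a laminar family of $t-1$ sets $S$ with $|\delta_F(S)|<k$.

By Lemma 3.1(i), each member has more than $\varepsilon n$ nodes, so at most $1/\varepsilon$ members are minimal. If $S\subset S'$ are members and $|S'\setminus S|\le\varepsilon n$, then (3.1) gives $(k-2.2)|S'\setminus S|\le2(k-1)$. Hence $|S'\setminus S|\le5$. A chain therefore has at most $6/\varepsilon$ members, and $t\le1+6/\varepsilon^2$.

While the current subgraph has a cut with fewer than $k$ edges, add a new edge of $E'$ from that cut. Such a cut splits no class. So every added edge joins two different classes, and at most $k$ edges are added between any two classes. We may take $B=d(1+6/\varepsilon^2)^2$. $\square$

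**Theorem 4.4.** *Fix $3\le k\le d$. On almost every $d$-regular graph, the $k$ECSP with nonnegative weights has a polynomial-time approximation scheme.*

**Proof.** Given $\alpha>0$, let $t=\lceil B/\alpha\rceil$. If $n\le t$, solve the problem by enumeration. Otherwise consider each set $Y$ of $t$ edges. Let $E'$ consist of $Y$ and all edges no heavier than the lightest edge of $Y$. If $(V,E')$ is $k$-edge connected, compute a lightest $k$-cover $F$ with $Y\subseteq F\subseteq E'$, and apply Lemma 4.3. Return the best solution obtained.

Let $F^*$ be optimal. When $Y$ consists of the $t$ heaviest edges of $F^*$, we have $w(F)\le w(F^*)$, and each added edge weighs at most $w(F^*)/t$. The total is at most $(1+\alpha)w(F^*)$. $\square$

## 5. The case k = 2 and the reduction operations

Two of the operations introduced in [12] are

- $\theta_1$: delete an edge;
- $\theta_2$: contract a node set that induces a 2-edge connected subgraph.

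They show that the restriction $k\ge3$ in Theorem 4.4 is necessary unless NP $\subseteq$ BPP.

We need one more property of random regular graphs. An *arc* is an oriented edge. A walk is *non-backtracking* if no arc is followed by its reverse. Let $P$ be the transition matrix of the non-backtracking random walk on the $dn$ arcs.

By Friedman's theorem [8], almost every $d$-regular graph has all adjacency eigenvalues but one of modulus at most $2\sqrt{d-1}+o(1)$. By [11, Proposition 3.1], $(d-1)P$ is unitarily similar to a block diagonal matrix. Its blocks are one entry $d-1$, some entries $\pm1$, and a triangular $2\times2$ block for each nontrivial eigenvalue $\lambda$. That block has the roots of $x^2-\lambda x+d-1$ on its diagonal, and its other entry has modulus at most $2(d-1)$.

Together with the usual eigenvalue bound for cuts, these results give constants $\beta,C>0$ and $\rho<1$ such that, in almost every $d$-regular graph,
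$$|\delta(S)|\ge\beta|S|\quad\text{for }|S|\le n/2, \tag{5.1}$$
$$\Bigl|P^j(a,a')-\frac1{dn}\Bigr|\le C\rho^j\quad\text{for all arcs }a,a'\text{ and all }j. \tag{5.2}$$

**Theorem 5.1.** *For every $d\ge3$ there is $c>0$ such that almost every $d$-regular graph can be reduced by $\theta_1$ and $\theta_2$ to every 2-edge connected graph with $t$ nodes, where $4\le t\le n^c$. A reduction can be found with probability $1-o(1)$ in polynomial time.*

**Proof.** Assume Lemma 2.1, (5.1) and (5.2). It suffices to partition $V$ into $t$ pairwise adjacent sets, each inducing a 2-edge connected subgraph. Choose $\ell=O(\log n)$ such that all entries of $P^\ell$ are at least $1/(2dn)$.

Independently for each pair $\{i,j\}\subseteq\{1,\dots,t\}$, choose a *junction* as follows. Take a uniform arc $(x_{ij},x_{ji})$. At $x_{ij}$, choose uniformly an entering arc $a^-_{ij}$ and a leaving arc $a^+_{ij}$, on two distinct edges other than $x_{ij}x_{ji}$. Do the same at $x_{ji}$.

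For each $i$, order the indices $j\ne i$ cyclically. Whenever $j'$ follows $j$, choose uniformly a non-backtracking walk with $\ell+1$ arcs that begins with $a^+_{ij}$ and ends with $a^-_{ij'}$. Call these walks *segments*. They can be sampled by dynamic programming.

The construction defines a homomorphism $f$ to $G$ from a graph $R$ consisting of $t$ disjoint cycles, with one edge between each two of them. The graph $R$ has $O(t^2\log n)$ nodes.

**Claim 1.** *If $c$ is small enough, the following holds with probability $1-o(1)$. For all nodes $y,z$ of $R$, every non-backtracking walk of length at most 3 from $f(y)$ to $f(z)$ is the image of a walk of $R$ from $y$ to $z$.*

*Proof.* By the choice of $\ell$, the law of a segment is pointwise at most twice the uniform law on non-backtracking walks of its length. Since $t\ge4$, two segments share at most one junction. If they share none, they are independent. If they share one, they join through it, after reversal if necessary, to form a non-backtracking walk whose law is at most four times the uniform law.

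Fix $y$ and $z$, and a segment containing each. If these segments are independent, then $f(y)$ and $f(z)$ are within distance 3 with probability $O(1/n)$. Otherwise, at the cost of a factor 4, we may regard $y$ and $z$ as positions at some distance $s$ on a uniform non-backtracking walk.

Suppose $s\le g-3$. A violation gives two distinct non-backtracking walks with the same ends and total length at most $g$. Thus $f(y)$ is within distance $g$ of a cycle of length at most $g$. By Lemma 2.1(b), at most $n^{1/5}g\,d^{\,g+1}\le\sqrt n$ nodes have this property. So a violation has probability $O(n^{-1/2})$.

Suppose $s>g-3$. By (5.2), $f(z)$ is within distance 3 of $f(y)$ with probability $O(1/n+\rho^g)$.

In every case the probability is $O(n^{-c'})$ for some $c'=c'(d)\in(0,\frac12]$. There are $O(t^4\log^2n)$ pairs $y,z$, so $c=c'/5$ proves the claim.

Assume the event of Claim 1, and let $U$ be the set of image nodes. Applying the claim to walks of length 0, 1, 2 and 3 gives the following facts:

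- $f$ is injective, and $U$ induces a copy of $R$;
- each node outside $U$ has at most one neighbour in $U$;
- the nodes outside $U$ with a neighbour in $U$ are pairwise nonadjacent.

**Claim 2.** *The subgraph induced by $V\setminus U$ is 2-edge connected.*

*Proof.* Otherwise there is a nonempty $X\subset V\setminus U$, with $|X|\le n/2$, joined to the rest of $V\setminus U$ by at most one edge. By (5.1), $\beta|X|\le d|U|+1$, so $|X|\le\varepsilon n$. Let $X_1$ be the set of nodes of $X$ with a neighbour in $U$. Then
$$e(X)\ge2|X_1|-1,\qquad 2e(X)\ge3|X|-|X_1|-1 .$$
Hence $5e(X)\ge6|X|-3$. Lemma 2.1(a) gives first $|X|\le6$, then $e(X)\le|X|$, and therefore $|X|\le3$.

Every node of $X$ has at least two neighbours outside $U$, so $X$ is a triangle. Two of its nodes have no further neighbour outside $U$. They are adjacent and both lie in $X_1$, a contradiction. This proves the claim.

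Let $Z_1,\dots,Z_t$ be the node sets of the $t$ image cycles. Every node of $Z_1$ that has degree two in $R$ has a neighbour outside $U$, and there are at least two such nodes. By Claim 2, $Z_1\cup(V\setminus U)$ induces a 2-edge connected subgraph. This set and $Z_2,\dots,Z_t$ form the required partition. $\square$

**Corollary 5.2.** *Fix $d\ge3$ and $\alpha\ge1$. Suppose that a polynomial-time algorithm gives an $\alpha$-approximation for the 2ECSP, for all nonnegative weights, on almost every $d$-regular graph. Then there is a randomized polynomial-time $\alpha$-approximation on all graphs. In particular, Theorem 4.4 fails for $k=2$ unless* NP $\subseteq$ BPP.

**Proof.** Let $G_0$ be a weighted 2-edge connected graph with $t\ge4$ nodes. Sample a $d$-regular graph $G$ whose order is polynomial in $t$ and at least $t^{1/c}$, and reduce it to $G_0$ as in Theorem 5.1.

Give weight zero to the edges inside the contracted sets. Give the edges of $G_0$ their own weights, and give each deleted edge a weight greater than $\alpha$ times the total weight of $G_0$. The two instances have the same optimal value. An $\alpha$-approximate solution in $G$ uses no deleted edge and contracts to an $\alpha$-approximate solution in $G_0$. The last assertion follows from the APX-hardness of the 2ECSP [6]. $\square$

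Thus, assuming NP $\not\subseteq$ BPP, the threshold for an approximation scheme on almost all $d$-regular graphs is exactly $k=3$. For exact solvability our proof needs $k\ge7$, both in Lemma 3.4 and in Claim 1 of Theorem 4.1, and we do not know whether $k\ge3$ suffices. The constant $M(d)$ given by the proof is enormous. We also give no efficient test for the property in Theorem 3.5, so the algorithm of Corollary 4.2 does not certify that its answer is optimal on a particular graph.
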